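\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{Shaped Averagers: The Statistical Price of Planning\\ in a Derived MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline dataset can be compiled once into an MDP and then solved exactly for any
reward supplied later. We determine how much accuracy this costs when rewards are
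arbitrary bounded functions and transition densities are bounded and smooth in the
current state. The answer depends on the planner's horizon. If it may exceed the true
horizon by a factor $1+\eta$, the best achievable loss is the error of the best weighted
average of the data whose negative weights have total size of order $\eta$. The lower
bound allows derived MDPs of any size. The upper bound holds when $\eta\le1$ and this
error is polynomially small. It comes from a new $N$-state MDP, for a dataset of size
$N$, that removes negative weights by shaping the transition matrix. For $\beta$-smooth
dynamics on $[0,1]^d$ with $\beta>1$ and evenly spread data, no derived MDP that uses the
true discount beats the nearest-neighbor rate $N^{-1/(2+d)}$. Lengthening the horizon by
any fixed percentage gives $N^{-\beta/(2\beta+d)}$, which is optimal among all
algorithms, and we find the rate at every point in between. Throughout, the true
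discount, the number of actions and the density bound are treated as constants.
\end{abstract}

\section{Introduction}

One reason to learn a model in reinforcement learning (RL) is that it can be given to an
optimal planner, and given again when the goal changes. \citet{shrestha} showed that this
is practical in offline RL. Their Deep Averagers with Costs MDP (DAC-MDP) turns a dataset
into a finite MDP whose transition probabilities are nearest-neighbor weights. The result
is a true MDP, so any tabular solver applies to it. Their performance bound exploits
Lipschitz continuity and no further smoothness.

This paper asks what is lost by insisting on a true MDP. There is a natural reason to
expect a loss. Regression methods that exploit higher-order smoothness give negative
weight to some observations, and transition probabilities cannot be negative. Since
\citet{gordon}, this has suggested a choice. Averagers define an MDP but have low order.
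Least-squares methods are more accurate, but in general they define no MDP. The gap could
be a defect of averagers that a better model would remove, or it could apply to every
model.

We show that the answer depends on the discount factor given to the planner. We work with
transition densities that are bounded and smooth in the current state, and with an
arbitrary bounded reward revealed after the model is built. Our first contribution is a
lower bound. At the true discount, no learned kernel and no choice of costs improves on
the best averager's error by more than a constant factor. More generally, a model whose
effective horizon is $1+\eta$ times the true one is no more accurate, up to a constant,
than a weighted average with negative mass $8\eta$.

Our main contribution is a converse, valid for $\eta\le 1$ and polynomially small errors.
We introduce the \emph{shaped averager MDP}, which has one core state per data point and
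chooses exactly the same actions as a signed model with negative mass of order $\eta$. It
covers each negative weight with extra probability that does not depend on the action,
and subtracts that probability again one step earlier. The corrections cascade. The key
step is to show that, after a bounded number of steps, they have spread out enough for a
single state-independent jump to absorb them.

Finally, we evaluate the bounds. For H\"older-smooth dynamics and evenly spread data they
give the minimax rate jointly in $N$ and $\eta\in[0,1]$, with no logarithmic gaps. On
$[0,1]^d$, at any smoothness above one, the true discount is polynomially suboptimal,
while a horizon one percent longer is rate-optimal among all offline RL algorithms. For
high-dimensional linear dynamics, in contrast, stretching the horizon by a constant factor
still leaves an exponential gap.

\section{Formal Preliminaries}
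\label{sec:prelim}

The state space $\cS$ is a standard Borel space and the action set $\cA$ has $A\ge2$
elements. The discount is $\gamma\in[1/2,1)$ and the horizon is $H=1/(1-\gamma)$. For a
kernel $T$ we write $TV(s,a)=\int V(y)\,T(dy\mid s,a)$. Given a measurable reward
$r:\cS\times\cA\to[0,1]$, the functions $V^\pi,V^*,Q^*$ have their usual meanings. We write
$x^\pm=\max(\pm x,0)$ and $\nu(f)=\int f\,d\nu$. The dataset is
$\{(s_i,a_i,s_i')\}_{i=1}^N$. Its \emph{sources} $(s_i,a_i)$ are fixed and arbitrary, and
its \emph{successors} $s_i'\sim T(\cdot\mid s_i,a_i)$ are independent.

\textbf{Smoothness.} What the learner knows about the dynamics is described by a convex,
symmetric set $\cF$ of measurable functions $\cS\to[-1,1]$ that contains the constant $1$.
Fix $L\ge3$. A kernel is \emph{admissible} if, for some unknown probability measure $\nu$,
\[
T(dy\mid s,a)=p(y\mid s,a)\,\nu(dy),\qquad p(y\mid\cdot\,,a)\in L\cF\quad\text{for all }y,a .
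\]
In particular $T(\cdot\mid s,a)\le L\nu$. Only measurability is required in $y$.

We make two further assumptions on $\cF$. First, it has a countable subset of which every
member is a pointwise limit, so that the minimizers below can be chosen measurably.
Second, there are \emph{no isolated states}: for all $g\in\cF$, $s\in\cS$ and $\eps>0$,
infinitely many states $y$ have $|g(y)-g(s)|\le\eps$. This is used only in the lower
bounds. It holds for continuous functions on a cube, and for functions of a representation
that maps infinitely many observations to each latent state.

\textbf{Derived MDPs.} A \emph{derived MDP} is computed from the dataset, possibly with
randomization, but without access to $r$. It has the following parts:
\begin{itemize}
\item a finite, possibly empty, set $\cC$ of core states, where each $z\in\cC$ stands for
some $\psi(z)\in\cS\cup\{\bot\}$;
\item a Markov kernel $\tilde T$ on $\cZ=\cS\sqcup\cC$ with action set $\cA$;
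\item a bounded measurable cost $c(z,a)$ and a discount $\tilde\gamma\in[0,1)$.
\end{itemize}
Set $\psi(s)=s$ on $\cS$ and $r(\bot,\cdot)=0$. When $r$ is revealed, the planner computes
the optimal Q-function $\tilde Q$ for the reward $r(\psi(z),a)-c(z,a)$. The agent then
follows a greedy policy $\tilde\pi$ in the real environment. Examples include any learned
kernel on $\cS$, any such kernel with a penalized absorbing state, and a DAC-MDP that is
given the reward function.

The \emph{loss} of a method is $\sup_{T,r,s}\E[V^*(s)-V^{\tilde\pi}(s)]$, where $T$ ranges
over admissible kernels. Let $\cR(\eta)$ be the infimum of the loss over all ways of
deriving an MDP with
\[
\frac1{1-\tilde\gamma}\le(1+\eta)H .
\]
We call $\eta$ the \emph{horizon stretch}. Let $\cR_{\rm all}$ be the infimum over all
algorithms that map the dataset and the reward to a policy. Both quantities depend on the
sources.

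\section{Shaped Averager MDPs}

The construction has three steps. (1) We choose regression weights subject to a small
budget of negative mass. (2) We split the data into a few folds and use the weights to
define a signed model that visits the folds cyclically. (3) We shape the signed model into
a true MDP with a slightly larger discount. None of these steps uses the reward.

\subsection{Shaped Averager Definition}
\label{sec:def}

\textbf{Weights.} For a query $(s,a)$ and a vector $w\in\R^N$ supported on $\{i:a_i=a\}$,
let
\[
\err_{s,a}(w)=\sup_{g\in\cF}\Big|g(s)-\sum_iw_i\,g(s_i)\Big|+\|w\|_2 .
\]
The two terms measure bias and noise. For $\delta\in[0,\infty]$ define
\begin{equation}
\label{eq:omega}
\omega(\delta)=\sup_{s,a}\ \min\big\{\err_{s,a}(w):\ \|w^-\|_1\le\delta\big\}.
\end{equation}
Thus $\omega(0)$ is the error of the best averager, and $\omega(\infty)$ is that of the best
linear estimator. For instance, if $\cF$ consists of $1$-Lipschitz functions, then
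$k$-nearest-neighbor weights give $\omega(0)\le\bar d_{\max}+k^{-1/2}$, where
$\bar d_{\max}$ is the worst-case mean neighbor distance of \citet{shrestha}.

The construction has parameters $\eta\in[0,1]$, $\delta\le1/(4H)$ and an integer $t\ge1$.
Let $w^\circ(s,a)$ be a minimizer in \eqref{eq:omega}.

\textbf{The Signed Model.} Put $m=t+1$. Assign each index independently and uniformly to
one of the folds $I_1,\dots,I_m$, and redraw until every fold has at least $N/(2m)$
elements. Fold numbers are read modulo $m$. For each fold $l$, start from the vector with
entries $m\,w_i^\circ(s,a)$, $i\in I_l$, and adjust it twice.
\begin{enumerate}
\item If its negative mass exceeds $\delta$, scale the negative entries down to mass $\delta$.
\item Make its sum equal to one. If the sum is too large, scale down the positive entries.
If it is too small, add the same amount to every entry in $I_l$.
\end{enumerate}
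Call the result $w^l(s,a)$, extended by zero outside $I_l$.

The core is $\cC=\{1,\dots,N\}$ with $\psi(i)=s_i'$. Each state $z$ draws its successors
from one fold $l(z)$, where $l(s)=1$ for $s\in\cS$ and $l(i)=l+1$ for $i\in I_l$. The
signed model is
\[
W(z,a,j)=w_j^{\,l(z)}(\psi(z),a),\qquad z\in\cZ,\ j\in\cC .
\]

\textbf{Shaping.} For bounded $f:\cZ\to[0,\infty)$ let
\[
Uf(z)=\max_a\sum_{j\in\cC}|W(z,a,j)|\,f(j),\qquad
\Phi f=\sum_{k=0}^tU^kf+2H\max_{\cC}U^tf .
\]
Let $n_j(z)=\max_aW(z,a,j)^-$ and $B_0(z,j)=\Phi n_j(z)$. Lemma~\ref{lem:shape} shows that
each row of $B_0$ sums to at most
\[
\rho=A\delta\sum_{k=0}^t(2A)^k+2H\sum_{j\in\cC}\max_{\cC}U^tn_j .
\]
If $\rho>\eta/(4H)$, the construction \emph{fails} and returns an arbitrary MDP with
discount $\gamma$. Otherwise, obtain $B$ from $B_0$ by increasing the first column until
every row sums to $\eta/2$. The shaped averager MDP has zero cost, discount
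$\tilde\gamma=\gamma+(1-\gamma)\eta/2$, and transitions
\begin{equation}
\label{eq:shape}
\tilde\gamma\,\tilde T(z,a,j)=\gamma W(z,a,j)+B(z,j)-\gamma\sum_{i\in\cC}W(z,a,i)B(i,j).
\end{equation}
Its horizon is $H/(1-\eta/2)\le(1+\eta)H$. Every transition ends in $\cC$. As with a
DAC-MDP, one therefore solves an $N$-state tabular MDP and acts by one-step lookahead.

\subsection{Matching Performance Bounds}

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:prelim}, the following hold for every choice of sources.
\begin{enumerate}
\item[(i)] For every $\eta\ge0$, \ $\cR(\eta)\ge10^{-5}\,\omega(8\eta)$.
\item[(ii)] For every $\kappa>0$ there is a constant $C=C(\kappa,\gamma,L,A)$ such that, if
$\eta\in[0,1]$ and $\omega(\eta/C)\le N^{-\kappa}$, then
\[
\cR(\eta)\le C\,\omega(\eta/C).
\]
For $N\ge N_0(\kappa)$ this is attained by the shaped averager MDP with $\delta=\eta/C$ and
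$t=\lceil2/\kappa\rceil$.
\item[(iii)] For a constant $C'=C'(\gamma,L,A)$, \
$10^{-3}\,\omega(\infty)\le\cR_{\rm all}\le C'\omega(\infty)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:proofs}. Parts (i) and (ii) say that horizon
stretch and negative mass can be exchanged for each other at a constant rate. Part (iii)
uses standard methods and serves as the benchmark.

The idea behind (i) is that the horizon limits how sensitive a model's values can be to the
reward. Suppose two actions lead to disjoint regions in which the agent then stays. To rank
them correctly, the model must spend almost all of each action's sensitivity on that
action's own region. The comparison can give negative weight to an observation in the first
region only if the second action reaches it. Only a fraction of order $\eta$ of the
sensitivity is left for that.

\textbf{Practical Issues:} The weights solve convex programs, and given the weights the
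core MDP takes $O(tAN^3)$ operations to compute. Its transition matrix is dense. Its values
differ from those of the signed model by an action-independent term that can be subtracted.
We have not optimized the constant $C$, which our proof makes exponential in $1/\kappa$. The
quantity $\omega$ measures worst-case coverage, so the theorem says nothing about partial
coverage. The lower bound relies on rewards being arbitrary and on densities having no
smoothness in the next state. It does not apply to methods that rescale the reward or refit
the model after seeing it.

\section{Illustrative Cases}

\textit{Case 1: Smooth Latent Dynamics.} Let $\cS$ be the cube $[0,1]^d$, in which case put
$q=1$, or the torus $\R^d/\mathbb Z^d$, in which case put $q=2$. Let $\cF$ be the unit ball
of the H\"older space $C^\beta$. That is, all derivatives of order at most
$\lceil\beta\rceil-1$ are bounded by one, and those of top order are H\"older continuous
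with exponent $\beta-\lceil\beta\rceil+1$ and constant one. Call the sources \emph{evenly
spread} if, for each action, every axis-parallel cube in $\cS$ of volume
$v\ge(\ln N)^2/N$ contains between $c_0Nv$ and $Nv/c_0$ sources with that action. A regular
grid for each action is an example.

\begin{corollary}
\label{cor:holder}
Let $\beta>q$ and let the sources be evenly spread. For all large $N$, uniformly over
$\eta\in[0,1]$,
\[
\cR(\eta)\asymp N^{-\frac{\beta}{2\beta+d}}
\Big(\eta+N^{-\frac{q}{2q+d}}\Big)^{-\frac{d(\beta-q)}{q(2\beta+d)}},
\qquad
\cR_{\rm all}\asymp N^{-\frac{\beta}{2\beta+d}} .
\]
The constants depend only on $\beta,d,c_0,\gamma,L,A$.
\end{corollary}

At $\eta=0$ the rate is $N^{-q/(2q+d)}$, however large $\beta$ is. The torus shows that this
saturation is not only a boundary effect. At any fixed $\eta>0$ the rate equals that of
$\cR_{\rm all}$, and no sequence $\eta\to0$ achieves this.

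\textit{Case 2: High-Dimensional Linear Dynamics.} A constant stretch is not enough for
every class. Let $\phi:\cS\to\{-1,1\}^D$ be a measurable representation that takes each
value at infinitely many states. Let $\cF$ be the affine functions of $\phi$ that are bounded
by one. Admissible kernels are then linear in the features $\bar\phi=(1,\phi)$.

\begin{corollary}
\label{cor:linear}
For this class and any sources, $\cR(\eta)\ge10^{-6}$ whenever
$N<\frac12\exp\big(D/(8(1+16\eta)^2)\big)$. If
$\sum_{i:a_i=a}\bar\phi(s_i)\bar\phi(s_i)^\top\succeq c_0N I$ for every $a$, then
$\cR_{\rm all}\le C'\sqrt{(D+1)/(c_0N)}$.
\end{corollary}

\section{Related Work}

\textbf{Averagers.} \citet{gordon} observed that fitted value iteration with an averager
solves a derived MDP. \citet{ormoneit} proved consistency for kernel weights, and
\citet{shrestha} added distance costs and deep representations. Rates for nearest-neighbor
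Q-learning under Lipschitz assumptions appear in \citet{shah} and \citet{zhao}. The
saturation of positive linear approximation operators is classical \citep{korovkin}.
Theorem~\ref{thm:main}(i) proves such a barrier for the policies of arbitrary derived MDPs,
which need not be linear in the data.

\textbf{Signed Models.} Models with negative weights are known as pseudo-MDPs
\citep{yao,lever,pires}. \citet{zanette} control error growth with weights of $\ell_1$-norm at
most $1+O(1/H)$, which is also the condition that makes our signed model a contraction.
\citet{cui} prove that arbitrary plug-in solvers are optimal for linear models with anchor
states. Without anchors their estimate can be signed, and they analyze value iteration on
it. \citet{maran} obtain optimal rates in smooth MDPs from a generative model, using a form
of least-squares value iteration. We know of no earlier reward-independent true MDP that
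attains the rate $N^{-\beta/(2\beta+d)}$ at every smoothness level without smoothness in the
next state.

\textbf{Transformations of MDPs.} The algebra behind \eqref{eq:shape} has a long history.
\citet{porteus} subtracts column minima from transition matrices to lower the discount, and
the constant term in $\Phi$ is that operation in reverse. \citet{turakainen} converts signed
automata into stochastic ones by a related device. Equation~\eqref{eq:shape} is an analogue
for transitions of potential-based reward shaping \citep{ng}. In matrix form it reads
$I-\tilde\gamma\tilde T_a=(I-\gamma W_a)(I-B)$, the type of factorization that defines hidden
K-matrices; see \citet{klaus} for their relation to MDPs. What is new here is the proof that
sampled models admit such a factorization with small $B$, and that its statistical benefit
is the best possible.

\textbf{Minimax Theory and Planning Horizons.} The rate $N^{-\beta/(2\beta+d)}$ for
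regression is due to \citet{stone}. The duality between linear estimators and moduli of
continuity is due to \citet{donoholiu} and \citet{donoho}, and Lemma~\ref{lem:dual} is a
one-sided version of it. In tabular MDPs with a generative model, planning at the true
discount is minimax optimal \citep{agarwal}. \citet{jiang} show that a shorter horizon can
regularize an inaccurate model. Our results give a separate reason to use a longer one.

\section{Summary}

For smooth bounded densities and rewards revealed after compilation, the accuracy of derived
MDPs is governed by $\omega$, the error of a weighted average with limited negative mass. At
the true discount, averagers cannot be improved by more than a constant. A small horizon
stretch lets an $N$-state MDP use a proportional amount of negative mass, which suffices for
optimal rates in H\"older classes with evenly spread data. It remains open whether sparse
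transition matrices can achieve the same rates, how $\cR(\eta)$ behaves for large $\eta$, and
how shaping should be combined with pessimistic costs under partial coverage.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal} A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based
reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Cui and Yang(2020)]{cui} Q.~Cui and L.~F. Yang. Is plug-in solver sample-efficient
for feature-based reinforcement learning? \emph{NeurIPS}, 2020.
\bibitem[Donoho(1994)]{donoho} D.~L. Donoho. Statistical estimation and optimal recovery.
\emph{Annals of Statistics}, 22, 1994.
\bibitem[Donoho and Liu(1991)]{donoholiu} D.~L. Donoho and R.~C. Liu. Geometrizing rates of
convergence, III. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Gordon(1995)]{gordon} G.~J. Gordon. Stable function approximation in dynamic
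programming. \emph{ICML}, 1995.
\bibitem[Jiang et~al.(2015)]{jiang} N.~Jiang, A.~Kulesza, S.~Singh, and R.~Lewis. The
dependence of effective planning horizon on model accuracy. \emph{AAMAS}, 2015.
\bibitem[Klaus(2014)]{klaus} L.~Klaus. A strongly polynomial reduction for linear programs
over grids. arXiv:1405.1827, 2014.
\bibitem[Korovkin(1960)]{korovkin} P.~P. Korovkin. \emph{Linear Operators and Approximation
Theory}. Hindustan Publishing, 1960.
\bibitem[Lever et~al.(2016)]{lever} G.~Lever, J.~Shawe-Taylor, R.~Stafford, and
C.~Szepesv\'ari. Compressed conditional mean embeddings for model-based reinforcement
learning. \emph{AAAI}, 2016.
\bibitem[Maran et~al.(2024)]{maran} D.~Maran, A.~M. Metelli, M.~Papini, and M.~Restelli.
Projection by convolution: Optimal sample complexity for reinforcement learning in
continuous-space MDPs. \emph{COLT}, 2024.
\bibitem[Ng et~al.(1999)]{ng} A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under
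reward transformations: Theory and application to reward shaping. \emph{ICML}, 1999.
\bibitem[Ormoneit and Sen(2002)]{ormoneit} D.~Ormoneit and \'S.~Sen. Kernel-based
reinforcement learning. \emph{Machine Learning}, 49, 2002.
\bibitem[Pires and Szepesv\'ari(2016)]{pires} B.~\'Avila Pires and C.~Szepesv\'ari. Policy
error bounds for model-based reinforcement learning with factored linear models.
\emph{COLT}, 2016.
\bibitem[Porteus(1975)]{porteus} E.~L. Porteus. Bounds and transformations for discounted
finite Markov decision chains. \emph{Operations Research}, 23, 1975.
\bibitem[Shah and Xie(2018)]{shah} D.~Shah and Q.~Xie. Q-learning with nearest neighbors.
\emph{NeurIPS}, 2018.
\bibitem[Shrestha et~al.(2021)]{shrestha} A.~Shrestha, S.~Lee, P.~Tadepalli, and A.~Fern.
DeepAveragers: Offline reinforcement learning by solving derived non-parametric MDPs.
\emph{ICLR}, 2021. arXiv:2010.08891.
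\bibitem[Stone(1980)]{stone} C.~J. Stone. Optimal rates of convergence for nonparametric
estimators. \emph{Annals of Statistics}, 8, 1980.
\bibitem[Turakainen(1969)]{turakainen} P.~Turakainen. Generalized automata and stochastic
languages. \emph{Proceedings of the AMS}, 21, 1969.
\bibitem[Yao et~al.(2014)]{yao} H.~Yao, C.~Szepesv\'ari, B.~\'Avila Pires, and X.~Zhang.
Pseudo-MDPs and factored linear action models. \emph{IEEE ADPRL}, 2014.
\bibitem[Zanette et~al.(2019)]{zanette} A.~Zanette, A.~Lazaric, M.~J. Kochenderfer, and
E.~Brunskill. Limiting extrapolation in linear approximate value iteration.
\emph{NeurIPS}, 2019.
\bibitem[Zhao and Lai(2023)]{zhao} P.~Zhao and L.~Lai. Minimax optimal Q learning with
nearest neighbors. arXiv:2308.01490, 2023.
\end{thebibliography}

\appendix
\section{Theoretical Proofs}
\label{app:proofs}

\subsection{Two Basic Lemmas}

For an action $a$, let $J=\{i:a_i=a\}$ and $g_J=(g(s_i))_{i\in J}$.

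\begin{lemma}
\label{lem:dual}
For $\delta<\infty$, the minimum in \eqref{eq:omega} equals
\[
\sup\big\{g(s)-\delta\|h\|_\infty:\ g\in\cF,\ h\in[0,1]^J,\ \|g_J+h\|_2\le1\big\}.
\]
For $\delta=\infty$ it equals $\sup\{g(s):g\in\cF,\ \|g_J\|_2\le1\}$. In particular
$\omega(\delta)\ge N^{-1/2}$.
\end{lemma}

\begin{proof}
Allowing all $h\ge0$ does not change the supremum. Indeed, since $g\ge-1$, replacing $h_i$ by
$\min(h_i,1)$ does not increase $|g(s_i)+h_i|$. For feasible $w$ and $(g,h)$,
\[
g(s)=\big(g(s)-\langle w,g_J\rangle\big)+\langle w,g_J+h\rangle-\langle w,h\rangle
\le\err_{s,a}(w)+\delta\|h\|_\infty .
\]
This gives one inequality.

For the other, let $\varphi(e)$ be the supremum over $g\in\cF$ and $h\ge0$ under the
constraint $\|g_J+h-e\|_2\le1$. The function $\varphi$ is concave on $\R^J$, at most one, and
nonnegative on the unit ball. So it has a supergradient $w$ at $0$. For all $g\in\cF$,
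$h\ge0$ and $\|e\|_2\le1$,
\[
g(s)-\delta\|h\|_\infty\le\varphi(g_J+h+e)\le\varphi(0)+\langle w,g_J+h+e\rangle .
\]
Taking $h=0$ and using the symmetry of $\cF$ gives $\err_{s,a}(w)\le\varphi(0)$. Taking $g=0$,
$e=0$ and $h_i=x\,\mathbf 1[w_i<0]$ with $x\to\infty$ gives $\|w^-\|_1\le\delta$.

For $\delta=\infty$, use the same argument with $h=0$ throughout. The last claim follows from
the constant function $g=N^{-1/2}$.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Let $T$ be admissible, let $\pi$ be greedy for $Q$, and let $F=\max_a|Q-Q^*|$. Then
$V^*(s)-V^\pi(s)\le2F(s)+2HL\,\nu(F)$.
\end{lemma}

\begin{proof}
The left side is the expected discounted sum of $V^*(y)-Q^*(y,\pi(y))\le2F(y)$ over the states
$y$ visited by $\pi$. Every state after the first has law at most $L\nu$.
\end{proof}

\subsection{Analysis of the Shaped Averager MDP}

Fix $\kappa>0$, $t=\lceil2/\kappa\rceil$ and $\delta\le1/(4H)$. Write $\eps=\omega(\delta)$
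and assume $\eps\le N^{-\kappa}$. Put $u=5m\eps$ and $\lambda=4\ln N$. We take
$N\ge N_0(\kappa)$, so that $N\ge8m^2$ and $u\lambda\le N^{-\kappa/2}$. Then
$(u\lambda)^t\le1/N$. In this subsection, $O(\cdot)$ hides constants that depend only on
$\kappa,\gamma,L,A$.

\begin{lemma}
\label{lem:weights}
Each vector $w^l(s,a)$ sums to one, has negative mass at most $\delta$, and has entries of
absolute value at most $u$. For every fixed measurable $V$ with $|V|\le1$,
\[
\E\Big|\sum_iw_i^l(s,a)V(s_i')-TV(s,a)\Big|=O(\eps).
\]
\end{lemma}

\begin{proof}
The first two claims hold by construction. The unadjusted vector
$v_i=m\,w_i^\circ\mathbf 1[i\in I_l]$ has $|v_i|\le m\eps$. The second adjustment adds at most
$2/|I_l|\le4m/N\le4m\eps$ to an entry. This gives the third claim.

By Chebyshev's inequality, a draw of the folds is rejected with probability at most
$4m^2/N\le1/2$. Redrawing therefore at most doubles the mean of any nonnegative function of $v$
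and the successors, and we may bound such means with independent fold assignments.

The sum $\sum_iv_iV(s_i')$ then has variance at most $m\eps^2$. Its mean differs from
$TV(s,a)$ by at most
\[
\int\Big|\sum_iw_i^\circ\,p(y\mid s_i,a)-p(y\mid s,a)\Big|\,\nu(dy)\le L\eps .
\]
So the desired bound holds for $v$. With $V=1$ it gives $\E|\sum_iv_i-1|=O(\eps)$. Also,
$\|v^-\|_1$ has mean at most $\delta$ and variance at most $m\eps^2$, so
$\E(\|v^-\|_1-\delta)^+=O(\eps)$. The lemma follows from
\[
\|w^l-v\|_1\le2\big(\|v^-\|_1-\delta\big)^++\Big|\sum_iv_i-1\Big| .\qedhere
\]
\end{proof}

For $i\in I_l$ put $\bar w_i(s)=\max_a|w_i^l(s,a)|$. Then
\begin{equation}
\label{eq:wbar}
\bar w_i(s)\le u,\qquad\sum_{i\in I_l}\bar w_i(s)\le2A,\qquad
Uf(z)\le\sum_{i\in I_{l(z)}}\bar w_i(\psi(z))\,f(i).
\end{equation}

\begin{lemma}
\label{lem:super}
For bounded $f\ge0$ we have $f+\gamma U\Phi f\le\Phi f$. Every bounded $F\ge0$ with
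$F\le f+\gamma UF$ satisfies $F\le\Phi f$.
\end{lemma}

\begin{proof}
The operator $U$ is monotone, subadditive, and $(1+2\delta)$-Lipschitz in the supremum norm.
Let $\bar\gamma=\gamma(1+2\delta)\le1-1/(2H)$ and $b=\max_\cC U^tf$. Since
$U^{t+1}f\le(1+2\delta)b$,
\[
f+\gamma U\Phi f\le\sum_{k=0}^tU^kf+\bar\gamma(1+2H)b\le\Phi f .
\]
The map $F\mapsto f+\gamma UF$ is a monotone contraction. Iterating it from the given $F$ and
from $\Phi f$ shows that its fixed point lies above $F$ and below $\Phi f$.
\end{proof}

\begin{lemma}
\label{lem:shape}
The rows of $B_0$ sum to at most $\rho$. If $\rho\le\eta/(4H)$, then $\tilde T$ is a Markov
kernel. In that case, for every reward, $\tilde Q$ has the same greedy actions as a bounded
solution of
\begin{equation}
\label{eq:signed}
\hat Q(z,a)=r(\psi(z),a)+\gamma\sum_jW(z,a,j)\max_{a'}\hat Q(j,a').
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_jn_j\le A\delta$. By \eqref{eq:wbar} and induction,
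$\sum_jU^kn_j\le(2A)^kA\delta$. So the row sum $\rho_0(z)$ of $B_0$ lies in $[0,\rho]$.

Write $B(z,j)=B_0(z,j)+(\eta/2-\rho_0(z))\mathbf 1[j=1]$. By Lemma~\ref{lem:super},
\[
\gamma W(z,a,j)+B_0(z,j)-\gamma\sum_iW(z,a,i)B_0(i,j)
\ge-n_j(z)+\Phi n_j(z)-\gamma U\Phi n_j(z)\ge0 .
\]
The rest of $B$ affects only the entry $j=1$ of \eqref{eq:shape}, to which it contributes
\[
(1-\gamma)\frac\eta2-\rho_0(z)+\gamma\sum_iW(z,a,i)\rho_0(i)\ge2\rho-\rho-\delta\rho\ge0 .
\]
The right side of \eqref{eq:shape} sums over $j$ to $\gamma+(1-\gamma)\eta/2=\tilde\gamma$.
Hence $\tilde T$ is a Markov kernel.

Let $\tilde V=\max_a\tilde Q$ and set $\hat Q(z,a)=\tilde Q(z,a)-B\tilde V(z)$. The subtracted
term does not depend on $a$. So the greedy actions agree, and
$\max_a\hat Q=\tilde V-B\tilde V$. Substituting \eqref{eq:shape} into
$\tilde Q=r+\tilde\gamma\tilde T\tilde V$ gives $\hat Q=r+\gamma W(\tilde V-B\tilde V)$, which
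is \eqref{eq:signed}.
\end{proof}

It remains to show that $\rho=O(\delta)$, although $\rho$ contains a sum of $N$ maxima. The
next lemma replaces each maximum by averages under $\nu$, which can be summed.

Call a random function $f:\cZ\to[0,b]$ \emph{local} if $f(z)=f_0^{l(z)}(\psi(z))$, where each
$f_0^l:\cS\to[0,b]$ is determined by the fold assignment and the successors in $I_l$. Here
$b$ is deterministic. For $1\le k\le t$ define
\[
f_k^l(s)=\sum_{i\in I_{l-k}}\bar w_i(s)\,f_{k-1}^l(s_i').
\]
Induction using \eqref{eq:wbar} gives
\begin{equation}
\label{eq:chain}
U^kf(z)\le f_k^{\,l(z)+k}(\psi(z)).
\end{equation}

\begin{lemma}
\label{lem:spread}
If $f$ is local, then $\E f_k^l(s)\le2AL\,\E\,\nu(f_{k-1}^l)$ for all $s,l$ and $1\le k\le t$.
Moreover, with probability at least $1-mN^{-3}$,
\[
\max_\cC U^tf\le4AL\sum_{l=1}^m\sum_{k=0}^{t-1}\nu(f_k^l)+\frac bN .
\]
\end{lemma}

\begin{proof}
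Condition on the fold assignment, which fixes all the weights. Fix $l$ and omit it from the
notation. The function $f_{k-1}$ depends only on the successors in folds $l-k+1,\dots,l$.
Because $k\le t<m$, it is independent of the successors in fold $l-k$. Each of these has law
at most $L\nu$. Together with \eqref{eq:wbar}, this gives the first claim.

Define $b_0=b$ and $b_k=4AL\,\nu(f_{k-1})+u\lambda b_{k-1}$. Both $b_{k-1}$ and $b_k$ depend
only on folds $l-k+1,\dots,l$. Fix $j\in I_{l-k-1}$ and condition on all successors outside
fold $l-k$, which include $s_j'$. The variables
\[
X_i=\bar w_i(s_j')\min\{f_{k-1}(s_i'),b_{k-1}\},\qquad i\in I_{l-k},
\]
are independent and lie in $[0,ub_{k-1}]$. Their means sum to at most $2AL\,\nu(f_{k-1})$.

For independent $X_i\in[0,b']$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
$\E\exp(\sum_iX_i/b')\le\exp(2\sum_i\E X_i/b')$. By Markov's inequality, $\sum_iX_i\le b_k$
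except with probability $e^{-\lambda}=N^{-4}$. (If $b_{k-1}=0$, this is trivial.)

There are at most $N$ pairs $(k,j)$. If all these inequalities hold, induction on $k$ shows that
the truncations have no effect and that $f_k(s_j')\le b_k$ for all $j\in I_{l-k-1}$. Finally,
$b_t\le4AL\sum_{k<t}\nu(f_k)+b/N$. Take a union bound over $l$, and apply \eqref{eq:chain},
noting that $l(j)+t=l$ for $j\in I_{l-t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $N<N_0$, any derived MDP has loss at most $H\le H\sqrt{N_0}\,\omega(\delta)$. So assume
$N\ge N_0$.

\emph{The construction rarely fails.} Each $n_j$ is local with $b=\delta$ and
$f_0^{l,j}(s)=\max_aw_j^l(s,a)^-$. For each $l$ we have $\sum_jf_0^{l,j}\le A\delta$, and hence
$\sum_jf_k^{l,j}\le(2A)^kA\delta$. Sum Lemma~\ref{lem:spread} over $j$. With probability at
least $1-mN^{-2}$,
\[
\sum_j\max_\cC U^tn_j\le4ALm\sum_{k<t}(2A)^kA\delta+\delta .
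\]
On this event $\rho\le C_1\delta$, for a constant $C_1=C_1(\kappa,\gamma,L,A)\ge1$. If
$\delta=\eta/C$ with $C\ge4HC_1$, then the construction does not fail on this event. Failure
therefore adds at most $HmN^{-2}=O(\eps)$ to the loss.

\emph{The signed model is accurate.} Fix $T$ and $r$, and let
\[
f_0^l(s)=\max_a\Big|\sum_iw_i^l(s,a)V^*(s_i')-TV^*(s,a)\Big| .
\]
This defines a local function $f$ with $b=3H$. By Lemmas~\ref{lem:weights}
and~\ref{lem:spread}, $\sup_s\E f_k^l(s)=O(\eps)$ for all $l$ and all $k\le t$. By
\eqref{eq:chain}, $\E\,U^kf(s)=O(\eps)$ uniformly over $s\in\cS$. The second part of
Lemma~\ref{lem:spread}, together with the deterministic bound $U^tf\le2^t\cdot3H$, gives
$\E\max_\cC U^tf=O(\eps)$. Hence $\sup_{s\in\cS}\E\,\Phi f(s)=O(\eps)$.

When the construction does not fail, let $F(z)=\max_a|\hat Q(z,a)-Q^*(\psi(z),a)|$. Subtracting
the true Bellman equation from \eqref{eq:signed} gives $F\le f+\gamma UF$. So $F\le\Phi f$ by
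Lemma~\ref{lem:super}. Since $\tilde\pi$ is greedy for $\hat Q$, Lemma~\ref{lem:greedy} bounds
the loss by $O(\eps)$. The hidden constant does not depend on $\delta$, so we may choose $C$
larger than it and than $4HC_1$.
\end{proof}

\subsection{The Lower Bound for All Derived MDPs}

Fix $\eps>100\,\cR(\eta)$ and a method with horizon stretch $\eta$ and loss below $\eps/100$.
Fix a state $s_*$ and an action, which we name $0$, and let $J=\{i:a_i=0\}$. Fix $g\in\cF$ and
$h\in[0,1]^J$ with $\|g_J+h\|_2\le1$. By Lemma~\ref{lem:dual}, Theorem~\ref{thm:main}(i) will
follow from
\begin{equation}
\label{eq:goal}
g(s_*)-8\eta\|h\|_\infty\le640\,\eps .
\end{equation}
This is trivial if $\eps>1/8$, so assume $\eps\le1/8$. Put $\Gamma=\gamma/(1-\gamma)\ge1$ and
$\alpha=1/(8\Gamma)$. The horizon constraint gives
\begin{equation}
\label{eq:budget}
\tilde\gamma/(1-\tilde\gamma)\le\Gamma+\eta H\le(1+2\eta)\Gamma .
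\end{equation}

\textbf{The Environments.} Since no state is isolated, we can choose a set $\cX$ of $M$ states
at which $|g-g(s_*)|\le\eps$. Choose also a state $s_{\rm out}\notin\cX$, and a start state
$s_0\notin\cX\cup\{s_{\rm out}\}$ with $|g(s_0)-g(s_*)|\le\eps$. We specify $M$ and $s_0$ below.

Let $f^0=1/2$ and $f^g=1/2+g/16$. For $f\in\{f^0,f^g\}$ and a nonconstant labeling
$\ell:\cX\to\{0,1\}$, define a kernel $T_{f,\ell}$ as follows. At any state $s$, action $0$
draws a label from $\mathrm{Bernoulli}(f(s))$ and moves to a uniformly random state of $\cX$
with that label. Every other action moves to $s_{\rm out}$. Let $\nu$ put mass $1/2$ on
$s_{\rm out}$ and spread mass $1/4$ uniformly over each label class. The densities are then
$4f$, $4(1-f)$, $2$ or $0$. These all lie in $3\cF$, so $T_{f,\ell}$ is admissible.

For $\tau\in\{0,1\}$ and $|x|\le1/2$, define a reward by
\[
r(y,0)=\tfrac12+\alpha\ell(y),\qquad r(s_{\rm out},a)=\tfrac12+\alpha\tau,\qquad
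r(s_0,0)=\tfrac12+x,\qquad r(s_0,a)=\tfrac12
\]
for $y\in\cX$ and $a\ne0$. All other rewards are zero. Let $\Delta^*(f,\tau)=(f(s_*)-\tau)/8$.

\begin{lemma}
\label{lem:true}
For $a\ne0$, the gap $Q^*(s_0,0)-Q^*(s_0,a)$ equals $x+(\bar f-\tau)/8$, where $\bar f$ is a
convex combination of values of $f$ on $\cX\cup\{s_0\}$. In particular, it is within $\eps$ of
$x+\Delta^*(f,\tau)$.
\end{lemma}

\begin{proof}
The set $\cX\cup\{s_{\rm out}\}$ is closed under all transitions. On it, consider the policy that
plays $0$ in $\cX$ and a nonzero action at $s_{\rm out}$. Its values lie in
$[H/2,H/2+\alpha H]$. A one-step deviation to an action of reward zero earns at most
$\gamma(H/2+\alpha H)=H/2-3/8$, so the policy is optimal there. After action $0$ at $s_0$, the
expected label at each time is the expectation of $f$ at the preceding state. Summing with the
weights $\alpha\gamma^k$, $k\ge1$, whose total is $1/8$, gives the claim.
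\end{proof}

\textbf{The Planner's Decision.} Fix a derived MDP. Let $\bar V$ be its optimal value function
for the above reward with $x=0$, when action $0$ is forbidden at $s_0$. Define
\[
G_0=\tilde\gamma\tilde T\bar V(s_0,0)-c(s_0,0),\qquad
G_1=\max_{a\ne0}\big\{\tilde\gamma\tilde T\bar V(s_0,a)-c(s_0,a)\big\},
\]
and $\Delta(\ell,\tau)=G_0-G_1$. Let $E_0$ be the event that no core state stands for $s_0$.

\begin{lemma}
\label{lem:planner}
On $E_0$, the planner chooses $0$ at $s_0$ if $x+\Delta>0$, and a nonzero action if
$x+\Delta<0$. Regard $G_0$ and $G_1$ as functions of the vector in
$\R^{\cX\cup\{s_{\rm out}\}}$ that lists the rewards $r(y,0)$, $y\in\cX$, and the common reward
of the nonzero actions at $s_{\rm out}$. Both functions are convex, nondecreasing, and
$(1+2\eta)\Gamma$-Lipschitz in the supremum norm.
\end{lemma}

\begin{proof}
On $E_0$, the parameter $x$ enters the derived MDP only at the pair $(s_0,0)$. If $x+\Delta<0$,
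then $\bar V$ solves the unrestricted Bellman equation, and action $0$ is not greedy at $s_0$.
Conversely, suppose a nonzero action is greedy at $s_0$. Then the unrestricted optimal value
solves the restricted equation, so it equals $\bar V$, and hence $x+\Delta\le0$.

At every state, $\bar V$ is a supremum over policies of affine functions of the reward vector.
Their coefficients are nonnegative and sum to at most $1/(1-\tilde\gamma)$. The remaining claims
follow from this and \eqref{eq:budget}.
\end{proof}

\textbf{Hiding the Labels.} In the \emph{real experiment} for $f$, the labeling $\ell$ is uniform
among nonconstant labelings, and the data come from $T_{f,\ell}$.

In the \emph{ideal experiment}, the successors $(s_i')_{i\in J}$ are drawn uniformly without
replacement from $\cX$, and the other successors equal $s_{\rm out}$. Independently, we draw
i.i.d.\ uniform variables $\xi_i\in[0,1]$ and define three labelings by
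\[
\ell^0(s_i')=\mathbf 1[\xi_i\le\tfrac12],\qquad
\ell^g(s_i')=\mathbf 1[\xi_i\le\tfrac12+\tfrac{g(s_i)}{16}],\qquad
\ell^h(s_i')=\mathbf 1[\xi_i\le\tfrac12-\tfrac{h_i}{16}],\qquad i\in J.
\]
Each remaining state of $\cX$ receives an independent fair label, shared by the three
labelings.

\begin{lemma}
\label{lem:ideal}
We can choose $M$ and $s_0$ so that, in the ideal experiment, with probability at least $0.7$,
\begin{equation}
\label{eq:three}
|\Delta(\ell^0,\tau)-\Delta^*(f^0,\tau)|\le2\eps\ \ \text{for }\tau=0,1,\qquad
|\Delta(\ell^h,1)-\Delta^*(f^g,1)|\le2\eps .
\end{equation}
\end{lemma}

\begin{proof}
Compare the real law of $(\text{data},\ell)$ for $f^0$ with the ideal law of
$(\text{data},\ell^0)$, and likewise for $f^g$ and $\ell^g$. Let $M_0$ and $M_1$ be the sizes of
the label classes. At an ideal outcome with a nonconstant labeling, the ratio of real to ideal
probability is
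\[
\frac{2^M}{2^M-2}\cdot\frac{M(M-1)\cdots(M-|J|+1)}{\prod_{i\in J}2M_{\ell(s_i')}} .
\]
By the law of large numbers, this tends to one in ideal probability as $M\to\infty$. So we can fix
$M$ such that both total variation distances are at most $0.01$.

The ideal law of the derived MDP does not depend on $s_0$. The core is finite, and there are
infinitely many candidates for $s_0$. Along a sequence of distinct candidates, $\Pr(E_0)\to1$ by
bounded convergence. Fix $s_0$ with ideal probability $\Pr(E_0)\ge0.99$.

Now consider the real experiment for $f$, and fix $\tau$. Suppose that $E_0$ holds and
$\Delta>\Delta^*+2\eps$. For the reward with $x=-\Delta^*-2\eps$, the planner chooses $0$ by
Lemma~\ref{lem:planner}, and it loses at least $\eps$ by Lemma~\ref{lem:true}. The expected loss
is below $\eps/100$ for every $\ell$, so this event has probability at most $0.01$. The opposite
deviation is handled by $x=-\Delta^*+2\eps$. Passing to the ideal experiment gives
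\[
\Pr\big(E_0,\ |\Delta(\ell,\tau)-\Delta^*(f,\tau)|>2\eps\big)\le0.04
\qquad\text{for }(f,\ell)=(f^0,\ell^0),\ (f^g,\ell^g).
\]

For $\theta,\theta'\in[1/4,3/4]$, the Kullback--Leibler divergence between the corresponding
Bernoulli laws is at most $\frac{16}3(\theta-\theta')^2$. So the divergence between the laws of
$(\text{data},\ell^g)$ and $(\text{data},\ell^h)$ is at most
$\frac{16}3\|g_J+h\|_2^2/256\le1/48$. By Pinsker's inequality, replacing $\ell^g$ by $\ell^h$
changes the probability above by at most $1/8$. Thus \eqref{eq:three} fails with probability at
most $0.01+3(0.04)+0.125<0.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We work in the ideal experiment. Let $\mu$ be the minimum-norm subgradient of $G_1$ at the reward
vector given by $(\ell^0,1)$. By Lemma~\ref{lem:planner}, $\mu\ge0$ and
$\alpha\|\mu\|_1\le(1+2\eta)/8$.

We first show that $\mu$ has little mass on $\cX$. Since $G_0$ is nondecreasing and $G_1$ is
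convex, on the event \eqref{eq:three} we have
\[
\tfrac18-4\eps\le\Delta(\ell^0,0)-\Delta(\ell^0,1)\le G_1(\ell^0,1)-G_1(\ell^0,0)
\le\alpha\,\mu(s_{\rm out}).
\]
Therefore
\begin{equation}
\label{eq:mass}
\alpha\,\mu(\cX)\le\eta/4+4\eps .
\end{equation}

Next, $\ell^h\le\ell^0$ pointwise. The same two properties give, on the same event,
\begin{equation}
\label{eq:flip}
\frac{g(s_*)}{128}-4\eps\le\Delta(\ell^h,1)-\Delta(\ell^0,1)
\le G_1(\ell^0,1)-G_1(\ell^h,1)
\le\alpha\sum_{y\in\cX}\mu(y)\big(\ell^0(y)-\ell^h(y)\big).
\end{equation}
Condition on the data, the derived MDP and $\ell^0$. This fixes $\mu$. Each label differs between
$\ell^0$ and $\ell^h$ with conditional probability at most $\|h\|_\infty/8$. By Markov's
inequality, with probability at least $1/2$ the last expression in \eqref{eq:flip} is at most
$\alpha\mu(\cX)\|h\|_\infty/4$.

This event intersects the event \eqref{eq:three}. On the intersection, \eqref{eq:mass} and
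\eqref{eq:flip} give
\[
\frac{g(s_*)}{128}-4\eps\le\frac{\eta\|h\|_\infty}{16}+\eps ,
\]
which is \eqref{eq:goal}. Letting $\eps$ decrease to $100\,\cR(\eta)$ yields
$\omega(8\eta)\le64000\,\cR(\eta)$.
\end{proof}

\subsection{Unrestricted Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Lower bound.} Take $g\in\cF$ with $\|g_J\|_2\le1$ and $g(s_*)>0$. Use the environments
above with $M=2$ and a fixed nonconstant labeling, choosing $\cX$ and $s_0$ among the states
where $g\ge g(s_*)/2$. Take $f=1/2\pm g/16$, $\tau=0$ and $x=-1/16$. By the calculation in
Lemma~\ref{lem:true}, the two gaps at $s_0$ have opposite signs and absolute value at least
$g(s_*)/256$. The two data laws have divergence at most $1/12$, and hence total variation
distance at most $1/4$. So any algorithm takes a wrong first action with probability at least
$3/8$ in one of the two environments. Its loss is at least $10^{-3}g(s_*)$. Now apply
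Lemma~\ref{lem:dual}.

\emph{Upper bound.} Let $\eps=\omega(\infty)$, with minimizers $w^\circ(s,a)$. Assign each index
independently to batch $k\ge0$ with probability $\theta_k=(1-\gamma)\gamma^k$. Put
$v_i^k(s,a)=w_i^\circ(s,a)\mathbf 1[i\text{ is in batch }k]/\theta_k$. Choose $K\ge1$ with
$\gamma^K\le1/N$ and set $V_K=0$. For $k=K-1,\dots,0$ let
\[
Q_k(s,a)=r(s,a)+\gamma\sum_iv_i^k(s,a)V_{k+1}(s_i'),
\]
and let $V_k$ be $\max_aQ_k$ clipped to $[0,H]$. Output a policy that is greedy for $Q_0$.

Let $e_k=\max_a|Q_k-r-\gamma TV_{k+1}|$. Up to the factor $\gamma$, the error at $(s,a)$ is
\[
\sum_iv_i^k\big(V_{k+1}(s_i')-TV_{k+1}(s_i,a)\big)
+\int\Big(\sum_iv_i^k\,p(y\mid s_i,a)-p(y\mid s,a)\Big)V_{k+1}(y)\,\nu(dy).
\]
Given the assignment and the batches after $k$, the first sum has independent centered terms.
Since $\E\|v^k\|_2^2\le\eps^2/\theta_k$, its mean absolute value is at most
$H\eps/\sqrt{\theta_k}$. For each $y$, the bracket in the integral has mean of absolute value at
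most $L\eps$ and variance at most $L^2\eps^2/\theta_k$. Since $|V_{k+1}|\le H$, it follows that
$\sup_s\E e_k(s)=O(\eps\gamma^{-k/2})$.

Clipping does not increase the distance to $V^*$. Unrolling the recursion and using $T\le L\nu$
gives
\[
\max_a|Q_0-Q^*|\le e_0+L\sum_{k=1}^{K-1}\gamma^k\nu(e_k)+H/N .
\]
The right side has mean $O(\eps)$ at every state, with a constant that depends only on
$\gamma,L,A$. Lemma~\ref{lem:greedy} completes the proof.
\end{proof}

\subsection{The Illustrative Cases}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
For $\delta\in[0,8]$ put
\[
\delta_N=N^{-q/(2q+d)},\qquad\bar\delta=\max(\delta,\delta_N),\qquad
\sigma=\big(N\bar\delta^{\,2+d/q}\big)^{-1/(2\beta+d)}\le1 .
\]
Then
\begin{equation}
\label{eq:scale}
\bar\delta\sigma^\beta=\big(N\sigma^d\bar\delta^{\,d/q}\big)^{-1/2}
=N^{-\frac\beta{2\beta+d}}\,\bar\delta^{\,-\frac{d(\beta-q)}{q(2\beta+d)}}\le\delta_N .
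\end{equation}
We show that $\omega(\delta)\asymp\bar\delta\sigma^\beta$ and
$\omega(\infty)\asymp N^{-\beta/(2\beta+d)}$. The corollary then follows from
Theorem~\ref{thm:main} with $\kappa=q/(2(2q+d))$.

By \eqref{eq:scale}, for large $N$ the even-spread condition applies to every cube whose side is
at least a constant times $\sigma\bar\delta^{1/q}$. Below we use only sources with the queried
action, and on the torus we use coordinates centered at the query.

\emph{Upper bound on $\omega(\delta)$.} Fix $s$. Let $b=c_1\sigma\bar\delta^{1/q}$, where $c_1$
is small enough that $b\le\sigma/4$. We first choose nonnegative weights $w'$ that sum to one.

On the cube, take uniform weights on the sources in a subcube of side $b$ that contains $s$. On
the torus, consider the $2^d$ cubes of side $b$ with a corner at $s$. The means of their sources
lie one in each closed orthant around $s$. No hyperplane strictly separates $s$ from all these
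means, so $s$ is a convex combination of them. Let $w'$ be the corresponding mixture of uniform
weights. It satisfies $\sum_iw_i'(s_i-s)=0$.

In both cases $w'$ has bias $O(b^q)$, and
$\|w'\|_2=O((Nb^d)^{-1/2})=O(\bar\delta\sigma^\beta)$. If $\delta\le\delta_N$, then $\sigma=1$
and these weights suffice.

Now suppose $\delta>\delta_N$. Let $\zeta(y)$ be the vector of monomials of degree less than
$\beta$ in $(y-s)/\sigma$. Take a cube of side $\sigma/2$ that contains $s$. It holds
$n\asymp N\sigma^d$ sources. Let $\Sigma=n^{-1}\sum\zeta(s_i)\zeta(s_i)^\top$, summed over these
sources.

The smallest eigenvalue of $\Sigma$ is bounded below by a constant. Indeed, by compactness, a
polynomial with a unit coefficient vector has supremum bounded below on the rescaled cube, and its
gradient is bounded above there. So it stays away from zero on a subcube of constant relative size,
and that subcube contains a constant fraction of the $n$ sources.

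Let $\chi=\sum_iw_i'\zeta(s_i)-\zeta(s)$. Its entries of degree below $q$ vanish, so
$\|\chi\|_2\le C(b/\sigma)^q=Cc_1^q\delta$, with $C$ independent of $c_1$. Put
$w_i''=n^{-1}\zeta(s_i)^\top\Sigma^{-1}\chi$ on the $n$ sources and $w_i''=0$ elsewhere. For small
$c_1$ we have $\|w''\|_1\le\delta$ and $\|w''\|_2=O(n^{-1/2})$. The vector $w=w'-w''$ has negative
mass at most $\delta$ and satisfies $\sum_iw_i\zeta(s_i)=\zeta(s)$. By Taylor's theorem its bias is
$O(b^\beta+\delta\sigma^\beta)=O(\delta\sigma^\beta)$. Its norm is
$O((Nb^d)^{-1/2})=O(\delta\sigma^\beta)$.

\emph{Lower bound on $\omega(\delta)$.} Let $\Lambda:\R^d\to[0,1]$ be smooth, supported in
$[-1/4,1/4]^d$, and equal to one at the origin. Take $s=0$ and
\[
g(y)=c_2\,\sigma^\beta\Lambda(y/\sigma)\Big(2d\bar\delta-\sum_{k=1}^d(y_k/\sigma)^q\Big),
\qquad h_i=g(s_i)^- .
\]
For small $c_2$ we have $g\in\cF$ and $\|h\|_\infty\le c_2d\sigma^\beta$. Each term $y_k^q$ is
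nonnegative on $\cS$. So $g^+\le2c_2d\bar\delta\sigma^\beta$, and $g^+$ is supported in a cube of
side $O(\sigma\bar\delta^{1/q})$. By even spread and \eqref{eq:scale},
\[
\|g_J+h\|_2^2=\sum_{i\in J}g^+(s_i)^2=O(c_2^2),
\]
which is at most one for small $c_2$. Lemma~\ref{lem:dual} gives
$\omega(\delta)\ge g(0)-\delta\|h\|_\infty\ge c_2d\bar\delta\sigma^\beta$.

Finally, $\omega(\infty)\le\omega(1)=O(N^{-\beta/(2\beta+d)})$. The matching lower bound follows
from Lemma~\ref{lem:dual} with $g(y)=c_2\sigma^\beta\Lambda(y/\sigma)$ and
$\sigma=N^{-1/(2\beta+d)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $\theta=1/(2(1+16\eta))$. The assumption on $N$ says that $2Ne^{-D\theta^2/2}<1$. By
Hoeffding's inequality and a union bound, some $z\in\{-1,1\}^D$ satisfies
$|\langle z,\phi(s_i)\rangle|\le\theta D$ for all $i$. Choose $s$ with $\phi(s)=z$ and any action.
Let $g=(\langle z,\phi\rangle/D-\theta)/2\in\cF$ and $h=-g_J\in[0,\theta]^J$.
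Lemma~\ref{lem:dual} gives
\[
\omega(8\eta)\ge(1-\theta)/2-8\eta\theta=1/4 .
\]
The first claim follows from Theorem~\ref{thm:main}(i).

For the second, let $\Sigma_a=\sum_{i:a_i=a}\bar\phi(s_i)\bar\phi(s_i)^\top$. The least-squares
weights $w_i=\bar\phi(s)^\top\Sigma_a^{-1}\bar\phi(s_i)$, $a_i=a$, have zero bias on $\cF$ and
satisfy $\|w\|_2^2\le(D+1)/(c_0N)$. Apply Theorem~\ref{thm:main}(iii).
\end{proof}

\end{document}
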